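# Age of Information with Multiple Bernoulli Sources and an Unknown Source-Blind Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a numerical study of a two-source discrete-time status update system, Akar and Doğan found that three different queueing disciplines have the same age-optimal packet generation probabilities. We ask how far this extends: can the traffic be split among $N$ Bernoulli sources without knowing the server? The cost is a weighted sum of the per-source mean Age of Information (AoI). The server may delay, drop and reorder packets in any way that ignores which source they came from. For the three disciplines, with geometric service and no power constraint, we prove that the coincidence is exact for all $N$ and that the optimum is the square-root split. Over all source-blind servers, however, this split loses a worst-case factor of order $N^{1/3}$. Our main result is that the smallest worst-case loss achievable by a split that depends only on the weights is $(1+o(1))\ln N/\ln\ln N$, when the aggregate offered rate is either fixed or tuned to the server. An explicit split attains this factor, and a two-state bufferless server forces it. The upper bound rests on a sharp Harnack-type inequality for the mean AoI as a function of a source's traffic share, valid for every source-blind server.

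## 1 Introduction

The freshness of information in an IoT-based status update system is commonly measured by the Age of Information (AoI), the time elapsed since the generation of the newest packet received by the monitor [1]. When sources of unequal importance share a server, one must decide how often each should generate packets. The usual procedure is to model the server, derive the per-source mean AoI, and optimize the resulting expression. The answer is then tied to the model, although the designer of the sources may know little about the network that carries their packets.

Akar and Doğan [2] study $N$ Bernoulli sources in discrete time. One of the packets generated at an instant is picked uniformly at random and offered to a server with geometric service times, which operates under one of three disciplines:

- Non-Preemptive Bufferless (NPB): a packet that finds the server busy is lost.
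- Preemptive Bufferless (PB): a new packet replaces the one in service.
- Non-Preemptive Single Buffer with Replacement (NPSBR): a new packet replaces the one in a waiting room of size one.

Minimizing a weighted sum of two mean ages by exhaustive search, they find the same generation probabilities for all three disciplines, although the minimum costs differ. This suggests that knowledge of the server might be unnecessary for dividing the traffic. We examine this for all *source-blind* servers, that is, servers whose treatment of a packet does not depend on the source identities. The aggregate rate cannot be chosen without some knowledge of the server, since any given rate overloads a sufficiently slow first-come-first-served queue. The question is whether the *split* of that rate can be.

The main contribution is the asymptotically exact price of not knowing the server. For any $N$ weights, we construct one split whose cost is within a factor $(1+o(1))\ln N/\ln\ln N$ of the best split, simultaneously for all source-blind servers and all aggregate rates. For suitable weights, no split does asymptotically better (Theorem 4). Three other results lead up to it.

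- For NPB, PB and NPSBR without a power constraint, the coincidence in [2] is exact for all $N$. The optimal shares are proportional to the square roots of the weights (Theorem 1).
- If $F(\theta)$ is the mean AoI of a source that holds a share $\theta$ of a fixed aggregate rate, then $\frac{\theta}{2-\theta}\left(F(\theta)-\frac12\right)$ is non-decreasing in $\theta$ for every source-blind server (Theorem 2).
- The worst-case loss of the square-root rule over these servers is of order $N^{1/3}$ (Theorem 3).

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 contains the results and their proofs. Section 5 gives numerical examples, and Section 6 concludes.

## 2 Related Work on Rate Allocation for AoI

We begin with known servers. In continuous time, Yates and Kaul [3, Theorem 2] obtain the per-source mean AoI for the counterparts of PB and NPSBR. At a fixed total load, their expressions are affine in the reciprocal of a source's share, which is the property that makes the square-root rule optimal. In discrete time, the per-source distributions for the three disciplines are computed in [2], and closed forms for PB are given by Zhang and Chen [4]. Square-root probabilities also appear in the randomized scheduling policy of Kadota et al. [5]. Theorem 1 is a modest addition to these results, included because it explains the observation that prompted our question. For a pool of several servers, Akar and Ulukus [6] find numerically that the optimal shares do depend on the discipline.

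Unknown systems have been approached through learning, where the update policy is adjusted from observations [7], [8], and through competitive analysis of online schedulers over adversarial channels [9]. Here the sources observe nothing, and the unknown object is the entire queueing mechanism. We are not aware of an earlier guarantee for a fixed split in this setting, or of a version of Theorem 2 that allows arbitrary delays and reordering.

Outside the AoI literature, Goel and Estrin [10] and Goel and Post [11] seek a single routing tree that is good for all concave cost functions. Our performance ratio is the analogue of their simultaneous approximation ratio. The proof of Theorem 3 uses their reduction to the functions $\min(u,M)$, together with the standard device of a concave majorant. The use of the bound $1/n$ on the $n$th largest of a set of probabilities is familiar from universal coding [12].

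## 3 Source-Blind Servers and Traffic Shares

Bold letters denote vectors, $\bar x=1-x$, and $0^0=1$. Throughout, $N\ge2$, and $\Theta$ is the set of vectors with $N$ positive entries that sum to one.

At each instant $k=1,2,\ldots$, source-$n$ generates a packet with probability $p_n\in(0,1]$, independently across sources and instants. One of the generated packets, chosen uniformly at random, is *offered* to the server, and the others are discarded. Since $1/(i+1)=\int_0^1(1-x)^i\,dx$, a source-$n$ packet is offered with probability

$$\gamma_n(\boldsymbol p)=p_n\int_0^1\prod_{m\ne n}(1-p_mx)\,dx .$$

We define the *aggregate rate* and the *shares* by

$$\lambda=\sum_n\gamma_n(\boldsymbol p)=1-\prod_n\bar p_n,\qquad \theta_n=\frac{\gamma_n(\boldsymbol p)}{\lambda}. \tag{1}$$

The offered packets form a Bernoulli process with parameter $\lambda$. Their source labels are i.i.d. with distribution $\boldsymbol\theta$ and are independent of the offering instants. The following lemma lets us treat $\lambda$ and $\boldsymbol\theta$ as separate design variables.

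**Lemma 1.** *The map $\boldsymbol p\mapsto(\lambda,\boldsymbol\theta)$ is a bijection from $(0,1]^N$ onto $(0,1]\times\Theta$.*

*Proof.* Given $(\lambda,\boldsymbol\theta)$, consider the map of $[0,1]^N$ into itself whose $n$th coordinate is

$$\min\Big\{1,\ \lambda\theta_n\Big/\int_0^1\prod_{m\ne n}(1-p_mx)\,dx\Big\}.$$

The integral is at least $1/N$, so the map is continuous and has a fixed point $\boldsymbol p$ by Brouwer's theorem. This point has positive entries and satisfies $\gamma_n(\boldsymbol p)\le\lambda\theta_n$, with equality whenever $p_n<1$. If some $p_n=1$, then $\sum_m\gamma_m(\boldsymbol p)=1\ge\lambda$, which forces equality in all coordinates. Hence the map in the lemma is onto.

Now let $\boldsymbol p\ne\boldsymbol p'$, and suppose without loss of generality that $\mathcal A=\{n:p_n>p'_n\}$ is non-empty. Let $U$ and $V$ count the packets generated at one instant inside and outside $\mathcal A$. Then $\sum_{n\in\mathcal A}\gamma_n(\boldsymbol p)=E[U/(U+V)]$, with $0/0=0$. Couple the two systems through common uniform random variables. Then $U'\le U$ and $V'\ge V$, and $U'=0<U$ has positive probability. Thus $\sum_{\mathcal A}\gamma_n(\boldsymbol p)>\sum_{\mathcal A}\gamma_n(\boldsymbol p')$. ∎

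A *source-blind server* decides, for each offered packet, whether it is lost or received at some strictly later instant. These decisions may be any measurable function of the offering instants and of randomness that is independent of the sources. Neither stationarity nor in-order delivery is assumed. The server may therefore be a whole network, with many queues, cross traffic and correlated losses.

Let $t_j<d_j$ be the generation and reception instants of successful packet $j$. The AoI $\Delta^{(n)}_k$ is $k$ minus the latest generation instant among the source-$n$ packets received by instant $k$. It equals $k$ if there is no such packet. Define

$$K(s,k)=\#\{j:\ s\le t_j,\ d_j\le k\},\qquad G_T(z)=\sum_{1\le s\le k\le T}z^{K(s,k)}. \tag{2}$$

The age $\Delta_k^{(n)}$ is the number of $s\in\{1,\ldots,k\}$ for which none of the packets counted by $K(s,k)$ belongs to source-$n$. Since the labels are independent of the instants, $\sum_{k\le T}E[\Delta_k^{(n)}]=E[G_T(1-\theta_n)]$. The mean AoI of source-$n$ is therefore $F_\lambda(\theta_n)$, where

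$$F_\lambda(\theta)=\limsup_{T\to\infty}\frac1T\,E[G_T(1-\theta)],\qquad 0<\theta\le1. \tag{3}$$

The function $F_\lambda$ is non-increasing and is the same for all sources. We omit its subscript when $\lambda$ is fixed.

For weights $w_1\ge\cdots\ge w_N>0$, the system cost and its optimum over the shares are

$$C(\lambda,\boldsymbol\theta)=\sum_{n=1}^Nw_nF_\lambda(\theta_n),\qquad C^*(\lambda)=\inf_{\boldsymbol\theta\in\Theta}C(\lambda,\boldsymbol\theta).$$

The *price of not knowing the server* is

$$R_N(\lambda)=\sup_{\boldsymbol w}\ \inf_{\boldsymbol\theta\in\Theta}\ \sup_{\text{servers}}\ \frac{C(\lambda,\boldsymbol\theta)}{C^*(\lambda)}, \tag{4}$$

where the last supremum is over source-blind servers for which the denominator is finite. To allow the aggregate rate to be tuned to the server, we define $\widetilde R_N$ in the same way with the ratio $\inf_\lambda C(\lambda,\boldsymbol\theta)/\inf_\lambda C^*(\lambda)$.

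Finally, the *square-root rule* is $\theta^{\rm sq}_n=\sqrt{w_n}/\sum_m\sqrt{w_m}$. By the Cauchy–Schwarz inequality, it is the unique minimizer of $\sum_nw_n/\theta_n$ over $\Theta$, and the minimum is $(\sum_n\sqrt{w_n})^2$.

## 4 Choice of the Traffic Shares

### 4.1 The NPB, PB and NPSBR Queueing Systems

Let the service times be geometric on $\{1,2,\ldots\}$ with parameter $q\in(0,1]$. We use the order of events of [2]. At each instant, service completion is checked before the offered packet is handled. In NPSBR, the offered packet is first written into the waiting room, whose content then enters service if the server is idle. Put $b=1-\bar\lambda\bar q$ and $r=q\bar\lambda/b$.

**Theorem 1.** *For each of the three disciplines,*

$$F_\lambda(\theta)=F_\lambda(1)+\eta\,\frac{1-\theta}{\theta}, \tag{5}$$

*where $\eta$ and $F_\lambda(1)$ are as follows.*

| Discipline | $\eta$ | $F_\lambda(1)$ |
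|---|---|---|
| PB | $\frac1q+\frac{\bar\lambda}{\lambda}$ | $\eta$ |
| NPB | $\frac1q+\frac{\bar\lambda}{\lambda}$ | $\eta+\frac1q-\frac1b$ |
| NPSBR | $\frac1q+\frac r\lambda$ | $\frac2q-1+\frac{\lambda\bar\lambda\bar q}{b^2}+\frac{r}{\lambda\eta}\left(\frac1\lambda+\frac1b-\frac1q\right)$ |

*For any weights, the cost has a unique minimizer over $\boldsymbol p\in(0,1]^N$. It is the same for all three disciplines and all $q$, namely the vector with $\lambda=1$ and shares $\boldsymbol\theta^{\rm sq}$. For $N=2$ and $\boldsymbol w=(1,\alpha)$ with $0<\alpha\le1$, it is*

$$p_1^*=1,\qquad p_2^*=\frac{2\sqrt\alpha}{1+\sqrt\alpha}. \tag{6}$$

*Proof.* The three systems are regenerative and deliver packets in order, so we may work in steady state. Write $X_j=t_j-t_{j-1}$, $Y_j=d_{j+1}-d_j$, $D_j=d_j-t_j$, and $\eta=E[X_j]=E[Y_j]$.

For $d_j\le k<d_{j+1}$, the AoI of a tagged source is $k-t_j$, plus $X_{j-i}$ for each $i\ge0$ such that packets $j-i,\ldots,j$ all belong to other sources. Summing over this interval gives

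$$\eta F_\lambda(\theta)=E[D_jY_j]+\tfrac12E[Y_j(Y_j-1)]+\sum_{i\ge0}(1-\theta)^{i+1}E[Y_jX_{j-i}].$$

In NPB and PB, the system is empty when packet $j$ departs. In NPSBR, the waiting room is empty when packet $j$ starts service. In every case $Y_j$ is thus independent of $X_j,X_{j-1},\ldots$, and (5) follows.

For NPB and PB, $Y_j$ is independent of $D_j$. It is the sum of a geometric idle time on $\{0,1,\ldots\}$ with mean $\bar\lambda/\lambda$ and an independent geometric time with parameter $q$. Hence $\eta=b/(\lambda q)$ and

$$\tfrac12E[Y_j(Y_j-1)]=\frac{\bar\lambda^2}{\lambda^2}+\frac{\bar\lambda}{\lambda q}+\frac{\bar q}{q^2}=\eta^2-\frac\eta b .$$

For NPB, $E[D_j]=1/q$. For PB, $\Pr\{D_j=\ell\}$ is proportional to $(\bar\lambda\bar q)^{\ell-1}$, so $E[D_j]=1/b$. This gives the first two rows.

For NPSBR, write $D_j=W_j+S_j$ as waiting time plus service time, and write $Y_j=I_j+S_{j+1}$. Given $S_j$, the idle time $I_j$ is positive with probability $\bar\lambda^{S_j}$, and it is then geometric on $\{1,2,\ldots\}$ with parameter $\lambda$. From $E[\bar\lambda^{S_j}]=r$ and $E[S_j\bar\lambda^{S_j}]=r/b$ we obtain

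$$\eta=\frac1q+\frac r\lambda,\qquad E[S_jY_j]=\frac1{q^2}+\frac r{b\lambda},\qquad \tfrac12E[Y_j(Y_j-1)]=\frac{r\bar\lambda}{\lambda^2}+\frac r{\lambda q}+\frac{\bar q}{q^2}.$$

The wait $W_j$ is independent of $Y_j$. It equals $\ell\ge1$ exactly when $S_{j-1}>\ell$ and the last offer up to $d_{j-1}$ occurs at $d_{j-1}-\ell$. This event has probability $\lambda(\bar\lambda\bar q)^\ell$, so $E[W_j]=\lambda\bar\lambda\bar q/b^2$. This gives the third row.

In all three rows $\eta\ge1/q$, with equality only at $\lambda=1$. We next check that $F_\lambda(1)\ge F_1(1)$. This is immediate for PB. For the other two disciplines $F_1(1)=2/q-1$, and for NPB the claim follows from $b\ge\lambda$. For NPSBR, it is clear when $\lambda\le q$. When $\lambda>q$, use $1/\eta\le q$ and $1/q-1/b=\lambda\bar q/(qb)$. The last term in the table is then at least $-q\bar\lambda\bar q/b^2$, which the preceding term offsets.

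By (5), $\lambda=1$ is strictly best for every $\boldsymbol\theta\in\Theta$, and the best shares are $\boldsymbol\theta^{\rm sq}$. Lemma 1 gives a unique corresponding $\boldsymbol p$. For $N=2$ and $p_1=1$, we have $\theta_2=p_2/2$, which yields (6). ∎

**Remark 1.** The optima in [2] also agree, to the reported precision, under a power constraint $p_1+p_2\le\beta$. That agreement is in general not exact. Let $\beta\le1$, $q<1$ and $0<\alpha<1$, and suppose that PB and NPB have a common minimizer. Both costs are stationary there in the direction $(1,-1)$. Their difference has derivative $(1+\alpha)\bar q(p_1-p_2)/b^2$ in this direction, so $p_1=p_2$. But $\theta_1-\theta_2=(p_1-p_2)/\lambda$, so at $p_1=p_2$ the PB cost has derivative $4\eta(\alpha-1)/\lambda\ne0$, a contradiction.

### 4.2 A Harnack Inequality for Source-Blind Servers

Equation (5) came from the independence of $Y_j$ and the earlier inter-generation times. For a server with memory it can fail, and the following inequality takes its place.

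**Theorem 2.** *For every source-blind server, every $\lambda$, and $0<\theta\le\theta'\le1$,*

$$F(\theta)-\frac12\ \le\ \frac{\theta'(2-\theta)}{\theta(2-\theta')}\left(F(\theta')-\frac12\right). \tag{7}$$

*The same inequality holds for the mean AoI averaged over any finite horizon $1,\ldots,T$. Equality holds in (7) when $\lambda=1$ and every packet is received one instant after its generation.*

*Proof.* Fix $T$ and any finite family of packets with $1\le t_j<d_j\le T$, allowing ties among the $t_j$ and among the $d_j$. We prove the sample path inequality

$$(1-z^2)\,G_T'(z)\le2G_T(z)-T,\qquad 0<z<1. \tag{8}$$

Order the packets in two ways, breaking ties arbitrarily. The *first order* is by non-decreasing $d_j$, and the *second order* is by non-increasing $t_j$. Let $u_j(s)$ be the number of packets $i$ that precede $j$ in the first order and have $t_i\ge s$. Let $v_j(k)$ be the number of packets $i$ that precede $j$ in the second order and have $d_i\le k$. Put

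$$P_j=\sum_{s=1}^{t_j}z^{u_j(s)},\qquad Q_j=\sum_{k=d_j}^{T}z^{v_j(k)} .$$

*Step 1: $G_T'(z)\le\sum_jP_jQ_j$.* Fix $s\le k$, and let $\mathcal J$ be the set of the $K=K(s,k)$ packets counted in (2). Suppose $K\ge1$. If $j\in\mathcal J$ and $i$ precedes $j$ in the first order, then $d_i\le k$. Thus $u_j(s)$ counts exactly the members of $\mathcal J$ that precede $j$. As $j$ runs through $\mathcal J$, it takes each of the values $0,\ldots,K-1$ once. The same is true of $v_j(k)$.

The average of $u_j(s)+v_j(k)$ over $\mathcal J$ is therefore $K-1$, however the server has reordered the packets. The arithmetic–geometric mean inequality gives

$$Kz^{K-1}\le\sum_{j\in\mathcal J}z^{u_j(s)}z^{v_j(k)}.$$

Summing over all $(s,k)$ proves the claim.

*Step 2: $(1-z^2)\sum_jP_j^2\le2G_T(z)-T$.* Let $m_k=\sum_{s=1}^{k-1}z^{K(s,k)}$, so that $m_1=0$ and $G_T(z)=T+\sum_{k=1}^Tm_k$. For $k\ge2$, start from

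$$\sum_{s=1}^{k-1}z^{K(s,k-1)}=m_{k-1}+1,$$

and insert the packets with $d_j=k$ one at a time, in the first order. This transforms the sum into $m_k$.

Just before packet $j$ is inserted, the sum equals $m=\sum_{s=1}^{k-1}z^{u_j(s)}$, and $m\ge P_j$ because $t_j\le k-1$. The insertion multiplies the terms with $s\le t_j$ by $z$, so it lowers the sum by $(1-z)P_j$. The square of the sum then decreases by

$$(1-z)P_j\,\big(2m-(1-z)P_j\big)\ge(1-z^2)P_j^2 .$$

Adding these decreases over all packets gives

$$(1-z^2)\sum_jP_j^2\le\sum_{k=2}^T\big[(m_{k-1}+1)^2-m_k^2\big]\le\sum_{k=2}^T(2m_{k-1}+1)\le2G_T(z)-T .$$

*Step 3: time reversal.* Replace each packet $(t_j,d_j)$ by $(T+1-d_j,\,T+1-t_j)$. This leaves $G_T$ unchanged, exchanges the two orders, and exchanges $P_j$ with $Q_j$. Step 2 therefore also holds for $\sum_jQ_j^2$. Step 1 and the bound $2P_jQ_j\le P_j^2+Q_j^2$ now give (8).

Inequality (8) says that $\frac{1-z}{1+z}\big(G_T(z)-T/2\big)$ has a non-positive derivative, so this function is non-increasing on $[0,1)$. Compare its values at $z=1-\theta'$ and $z=1-\theta$, take expectations, and divide by $T$. This is the finite-horizon statement, and taking the limit superior gives (7). In the stated equality case, $F(\theta)=1/\theta$, so $F(\theta)-\frac12=\frac{2-\theta}{2\theta}$. ∎

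In particular, $F$ is finite either everywhere or nowhere. Since $\theta/(2-\theta)$ is increasing, Theorem 2 implies that

$$\frac{\theta}{2-\theta}\,F(\theta)\ \text{ is non-decreasing on }(0,1]. \tag{9}$$

Together with the monotonicity of $F$, this gives

$$F(\theta)\le\max\{1,\,2\theta'/\theta\}\,F(\theta')\qquad\text{for all }\theta,\theta'\in(0,1]. \tag{10}$$

**Remark 2.** Taking $\theta'=1$ turns any single-source mean AoI formula into a multi-source bound. For example, $N$ equal sources satisfy $F(1/N)\le(2N-1)F(1)-(N-1)$.

The name of the inequality comes from a special case. For unit delays and stationary inter-generation times $X_i$ with finite variance,

$$F(1-z)-\frac12=\frac1{2E[X_0]}\sum_{i\in\mathbb Z}z^{|i|}E[X_0X_i].$$

This is the Poisson integral of a spectral measure, and (7) is then Harnack's inequality for positive harmonic functions on the disc. The proof above needs no such representation.

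### 4.3 A Two-State Bufferless Server

Both lower bounds use a Gilbert–Elliott channel [13], [14]. The environment is a stationary Markov chain with a good state and a bad state, and it changes state with probability $\varepsilon$ at each instant. A packet offered at instant $k$ is received at $k+1$ with probability $q$ if the state at $k$ is good, and with probability $q\delta$ if it is bad. Otherwise it is lost. Here $q\in(0,1]$ is arbitrary and fixed. At $\lambda=1$, this is exactly the PB system with a Markov-modulated service parameter.

For $c>0$ and a vector $\boldsymbol\theta$ with non-negative entries, define

$$J_c(\boldsymbol\theta)=\sum_n\frac{w_n}{\theta_n+c}.$$

**Lemma 2.** *Fix $\lambda\in(0,1]$ and $c>0$. Let $\boldsymbol\theta\in\Theta$, and let $\boldsymbol\theta'$ lie in the closure of $\Theta$. The supremum of $C(\lambda,\boldsymbol\theta)/C^*(\lambda)$ over the two-state servers is at least $J_c(\boldsymbol\theta)/J_c(\boldsymbol\theta')$.*

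*Proof.* Tag a source with share $\theta$, and put $y=q\lambda\theta$ and $\varepsilon=cq\lambda\delta$, where $\delta$ is small. Looking backwards from instant $k-1$, count the instants up to and including the first one that produced a successful tagged packet. The AoI at $k$ is this count, truncated at $k$.

The environment is reversible. Hence $F(\theta)=(h_g+h_b)/2$, where the mean counts from the good and bad states satisfy

$$h_g=1+(1-y)\big[\bar\varepsilon h_g+\varepsilon h_b\big],\qquad h_b=1+(1-\delta y)\big[\bar\varepsilon h_b+\varepsilon h_g\big].$$

Both means are at most $1/(\delta y)$. Thus $\varepsilon h_b\le c/\theta$, and the first equation gives $h_g\le(1+c/\theta)/y$, uniformly in $\delta$. The second equation then gives $(\delta y+\varepsilon-\delta y\varepsilon)h_b=1+O(\delta)$. Consequently,

$$\lim_{\delta\to0}\,2q\lambda\delta\,F(\theta)=\frac1{\theta+c}. \tag{11}$$

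For $\boldsymbol\theta'\in\Theta$, the lemma follows from (11) and $C^*(\lambda)\le C(\lambda,\boldsymbol\theta')$. Continuity of $J_c$ extends it to the closure. ∎

On such a server, the good periods refresh even the sources with very small shares. Raising a share has little effect until it is comparable to $c$, and $c$ is unknown to the sources.

### 4.4 The Worst Case of the Square-Root Rule

**Theorem 3.** *For every $\lambda\in(0,1]$,*

$$\frac{(N-1)^{1/3}}4\ \le\ \sup_{\boldsymbol w}\ \sup_{\text{servers}}\frac{C(\lambda,\boldsymbol\theta^{\rm sq})}{C^*(\lambda)}\ \le\ 3\,(1+N^{1/3}),$$

*where the inner supremum is over source-blind servers with finite mean AoI.*

*Proof.* For the lower bound, let $M=(N-1)^{1/3}$ and $c=1/M$. Take $w_1=1$ and $w_n=M^{-4}$ for $n\ge2$. Then $\theta_1^{\rm sq}=1/(1+M)$, so $J_c(\boldsymbol\theta^{\rm sq})\ge M/2$. On the other hand, $J_c(1,0,\ldots,0)\le2$. Lemma 2 gives the bound.

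For the upper bound, define

$$g(u)=\inf_{v\ge1}F(1/v)\,(1+2u/v),\qquad u\ge0.$$

This function is non-negative, non-decreasing and concave. By (10) and the choice $v=u$, we have $F(1/u)\le g(u)\le3F(1/u)$ for $u\ge1$.

Fix $\boldsymbol\theta\in\Theta$. Interpolate $g$ linearly between the origin and its values at the finitely many points $1/\theta_n$ and $1/\theta_n^{\rm sq}$, and continue it as a constant beyond the last point. The result is concave and non-decreasing, so it is a non-negative combination of functions $\min(u,M)$ with $M\ge1$. It therefore suffices to show that

$$H(\boldsymbol\theta^{\rm sq})\le(1+N^{1/3})H(\boldsymbol\theta),\qquad\text{where } H(\boldsymbol\theta)=\sum_nw_n\min(1/\theta_n,M).$$

Let $X$ be the sum of $\sqrt{w_n}$ over the sources with $1/\theta_n\le M$, and let $Y$ be the sum of $w_n$ over the others. The Cauchy–Schwarz inequality gives $H(\boldsymbol\theta)\ge X^2+MY$ and $\sum_n\sqrt{w_n}\le X+\sqrt{NY}$. Hence

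$$H(\boldsymbol\theta^{\rm sq})\le\big(X+\sqrt{NY}\big)X+MY\le\Big(1+\tfrac12\sqrt{N/M}\Big)H(\boldsymbol\theta).$$

This settles the case $M\ge N^{1/3}$. In the remaining case, use $H(\boldsymbol\theta^{\rm sq})\le M\sum_nw_n\le MH(\boldsymbol\theta)$. ∎

### 4.5 Shares for an Unknown Server

Since $F$ is non-increasing, sorting a share vector into non-increasing order never increases its cost. A sorted vector has $\theta_n\le1/n$. By (10), shares proportional to $1/n$ are therefore within a factor $2(1+\ln N)$ of optimal for every server. To reach the smallest possible factor, we group the sources by rank and use a capped square-root rule within each group.

Fix an integer $B\ge2$, and let $L=\lfloor\log_BN\rfloor+1$. For $j=1,\ldots,L$, put

$$a_j=B^{j-1},\qquad \mathcal I_j=\{n\le N:\ a_j\le n<Ba_j\},\qquad \kappa_j=\frac{2a_j}{2a_j-1}.$$

Let $(y_n)_{n\in\mathcal I_j}$ attain the minimum

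$$V_j=\min\Big\{\sum_{n\in\mathcal I_j}\frac{w_n}{y_n}\ :\ 0<y_n\le\frac1{a_j},\ \ \sum_{n\in\mathcal I_j}y_n\le1\Big\}. \tag{12}$$

The solution has the water-filling form $y_n=\min\{1/a_j,\ \mu_j\sqrt{w_n}\}$ for a constant $\mu_j$. Define $\boldsymbol\theta^\circ\in\Theta$ by taking $\theta_n^\circ$ proportional to $\kappa_jy_n$ for $n\in\mathcal I_j$, with one normalizing constant for all groups. This vector depends only on $\boldsymbol w$ and $B$.

**Theorem 4.**

*(a) For all weights, all $\lambda\in(0,1]$ and every source-blind server,*

$$C(\lambda,\boldsymbol\theta^\circ)\le(L+2B)\,C^*(\lambda).$$

*(b) If $\ell\ge1$ and $m\ge2$ are integers with $N\ge(2m^4\ell)^\ell$, then $\widetilde R_N$ and every $R_N(\lambda)$ are at least*

$$\ell\left(\frac{m-1}{m+1}\right)^2 .$$

*This holds even if only the two-state servers of Section 4.3 are allowed.*

*(c) As $N\to\infty$, uniformly in $\lambda\in(0,1]$,*

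$$R_N(\lambda)=(1+o(1))\frac{\ln N}{\ln\ln N},\qquad \widetilde R_N=(1+o(1))\frac{\ln N}{\ln\ln N}.$$

*Proof.* (a) We may assume that $F$ is finite. It suffices to compare $\boldsymbol\theta^\circ$ with a sorted vector $\boldsymbol\theta\in\Theta$, and we do so within each group. Let $\kappa=\sum_j\kappa_j$ and $x_j=\kappa_j/\kappa$. The sum of all the numbers $\kappa_jy_n$ is at most $\kappa$, so $\theta_n^\circ\ge x_jy_n$ on $\mathcal I_j$.

Fix $j$, and put

$$c=\frac{x_j}{a_j},\qquad \sigma=\frac{c}{2-c}F(c).$$

Since $x_jy_n\le c$, property (9) gives $F(\theta_n^\circ)\le F(x_jy_n)\le2\sigma/(x_jy_n)$. Hence

$$\sum_{n\in\mathcal I_j}w_nF(\theta_n^\circ)\le\frac{2\sigma V_j}{x_j}. \tag{13}$$

For $n\in\mathcal I_j$, let $\xi_n=\max(\theta_n,c)$. Then $c\le\xi_n\le1/a_j$, because $\theta_n\le1/n$. Property (9) now gives

$$F(\theta_n)\ge F(\xi_n)\ge\sigma\,\frac{2-\xi_n}{\xi_n}\ge\frac{2\sigma}{\kappa_j\xi_n}.$$

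The group has at most $(B-1)a_j$ members, so $\sum_{n\in\mathcal I_j}\xi_n\le1+(B-1)x_j$. After division by this bound, the numbers $\xi_n$ are feasible in (12). Therefore

$$\sum_{n\in\mathcal I_j}w_nF(\theta_n)\ge\frac{2\sigma V_j}{\kappa_j\big(1+(B-1)x_j\big)}. \tag{14}$$

The ratio of the right-hand sides of (13) and (14) is $\kappa+(B-1)\kappa_j$. We have $\kappa_j\le2$ and $\kappa\le L+\sum_j1/a_j\le L+2$, so this ratio is at most $L+2B$. Summing over the groups proves (a).

(b) Put $\Omega=1+m^2\ell$ and $\Lambda=m^2\Omega$. Then $\Lambda\le2m^4\ell$, so $N\ge\Lambda^\ell$. Divide the sources into $\ell$ classes. Class $i<\ell$ has $n_i=\Lambda^{i-1}$ members, and class $\ell$ has the remaining $n_\ell\ge\Lambda^{\ell-1}$ sources. Give class $i$ the total weight $W_i=\Omega^{-i}$, divided equally among its members. Then

$$n_{i+1}W_{i+1}\ge m^2\,n_iW_i. \tag{15}$$

Let $\boldsymbol\theta\in\Theta$ be arbitrary. Some class $j$ has total share at most $1/\ell$. Choose $c=1/(m\ell n_j)$. Jensen's inequality within class $j$ gives

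$$J_c(\boldsymbol\theta)\ge\frac{W_j}{1/(\ell n_j)+c}=\frac{\ell\,n_jW_j}{1+1/m}.$$

Let $\boldsymbol\theta'$ follow the square-root rule on classes $1,\ldots,j$ and vanish elsewhere. By (15),

$$
\begin{aligned}
J_c(\boldsymbol\theta')&\le\Big(\sum_{i\le j}\sqrt{n_iW_i}\Big)^2+\frac1c\sum_{i>j}W_i\\
&\le\frac{n_jW_j}{(1-1/m)^2}+\frac{m\ell\,n_jW_j}{\Omega-1}\ \le\ \frac{1+1/m}{(1-1/m)^2}\,n_jW_j .
\end{aligned}
$$

Lemma 2 now gives the bound on $R_N(\lambda)$.

For a fixed two-state server, the mean AoI depends on $\lambda$ and $\theta$ only through $\lambda\theta$, and it is non-increasing in this product. Thus $\lambda=1$ is optimal for every share vector, and the bound obtained at $\lambda=1$ also applies to $\widetilde R_N$.

(c) The vector $\boldsymbol\theta^\circ$ does not depend on $\lambda$, so part (a) bounds both $R_N(\lambda)$ and $\widetilde R_N$ by $L+2B$. For large $N$, take $B=\lceil\ln N/(\ln\ln N)^2\rceil$. Then $L=(1+o(1))\ln N/\ln\ln N$ and $B=o(L)$, which proves the upper bound.

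For the lower bound, fix $m$ and take $\ell=\lfloor\ln N/\ln\ln N\rfloor$. For large $N$ we have $2m^4\ell\le\ln N$, and hence $(2m^4\ell)^\ell\le N$. Apply (b), let $N\to\infty$, and then let $m\to\infty$. Neither bound depends on $\lambda$. ∎

**Remark 3.** Part (a) carries over to a power constraint if the budget is slightly enlarged. Suppose that $\sum_np_n\le\beta<1$, so that $\lambda\le\beta$. Let $\boldsymbol p^\circ$ have the same aggregate rate and the shares $\boldsymbol\theta^\circ$. Its cost is at most $L+2B$ times that of $\boldsymbol p$, and (1) gives $\sum_np_n^\circ\le-\ln(1-\beta)$. For the value $\beta=0.1$ used in [2], this is less than $0.106$.

## 5 Numerical Results

In the first example, we compare Theorem 1 with the exhaustive search in [2, Section 5], for $N=2$, $q=0.05$ and no power constraint. The optimum cost is $(1+\sqrt\alpha)^2/q$ for PB, and it is larger by $(1+\alpha)\bar q/q$ for NPB and NPSBR. The values reported in [2] are in parentheses.

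| $\alpha$ | $p_2^*$ | Cost, PB | Cost, NPB and NPSBR |
|---|---|---|---|
| 0.1 | 0.4805 (0.48) | 34.649 (34.6) | 55.549 (55.5) |
| 0.5 | 0.8284 (0.83) | 58.284 (58.3) | 86.784 (86.8) |
| 0.9 | 0.9737 (0.97) | 75.947 (75.9) | 112.047 (112.0) |

As a check away from saturation, take $p_1=p_2=q=0.05$ and $\alpha=1$. Equation (5) gives the costs $117.026$, $143.003$ and $131.946$ for PB, NPB and NPSBR, respectively. The reported values are $117.0$, $143.0$ and $131.9$.

In the second example, we take $N=1001$, $w_1=1$ and $w_n=10^{-4}$ for $n\ge2$, with the two-state server in the limit (11) at $c=0.1$. The square-root rule gives source-1 the share $1/11$ and has $J_c=6.229$. Giving almost all the traffic to source-1 yields $J_c=1.909$. The split that is exactly optimal for NPB, PB and NPSBR thus loses a factor of $3.26$ on this server.

Finally, we evaluate the bounds of Theorems 3 and 4(a).

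| $N$ | Worst-case loss of $\boldsymbol\theta^{\rm sq}$, at least | Worst-case loss of $\boldsymbol\theta^\circ$, at most | $B$ |
|---|---|---|---|
| $10^3$ | 2.4 | 13 | 3 |
| $10^6$ | 24.9 | 18 | 4 |
| $10^9$ | 249.9 | 23 | 4 |

These bounds separate the two rules only for large $N$. The lower bound in Theorem 4(b) is likewise meant for the asymptotic regime.

## 6 Conclusions

We studied whether the traffic of $N$ Bernoulli sources can be split without knowing the source-blind server that carries it. For NPB, PB and NPSBR with geometric service and no power constraint, this can be done with no loss, using the square-root rule. Over all source-blind servers, that rule can lose a factor of order $N^{1/3}$ in weighted mean AoI. With the aggregate rate fixed or tuned to the server, the smallest achievable worst-case factor is $(1+o(1))\ln N/\ln\ln N$, and a capped square-root rule within groups of geometrically growing size attains it. To first order, a channel with two states is already as hard as an arbitrary source-blind network. The exact price for small $N$, including $N=2$, and the corresponding question for higher moments of the AoI remain open.
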